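\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\cK{{\mathcal{K}}}
\def\cE{{\mathcal{E}}}
\def\cF{{\mathcal{F}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\orb}{orb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{The Best Block Length for Gaussian\\ Concentric Permutation Codes at High Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concentric permutation code is a union of permutation source codes.
We ask how close such a code can come to the rate--distortion bound when both
the number of subcodes and the block length $n$ may be chosen freely.
We answer this for Variant~I codes, an i.i.d.\ Gaussian source and squared
error, as the rate $R$ (in nats) tends to infinity.
The best block length is finite and asymptotic to $\frac12\sqrt{Re^{R}/\nu}$,
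and the least rate loss is asymptotic to $\sqrt{\nu Re^{-R}}$.
The constant $\nu>0$ comes from a convex problem on the half-line.
For large $R$ and every $n$, the loss has order
$n^{-1}\ln(2n)+\min\{1,ne^{-R}\}$.
When $n$ and $R$ both grow, the loss tends to that of entropy-constrained
scalar quantization exactly when $ne^{-R}\to\infty$, and improving on that
loss by a fixed margin requires exponentially many subcodes.
\end{abstract}

\section{Introduction}
The codebook of a permutation source code~\cite{Dunn,BJW} is the set of
rearrangements of one initial codeword. At a given rate, long permutation
codes have the performance of entropy-constrained scalar quantization
(ECSQ)~\cite{Berger}. At high rate, ECSQ falls short of the rate--distortion
bound by
\[
  \gamma=\tfrac12\ln(\pi e/6)
\]
nats per letter, or 1.53~dB~\cite{GishP}.
Nguyen, Varshney and Goyal~\cite{NVG}, following Lu \emph{et al.}~\cite{LCG},
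improved on permutation codes by taking a union of $J$ of them, called a
\emph{concentric permutation code} (CPC). They developed design methods for
small $J$ and demonstrated the improvement at block lengths $7$ and $25$.

This paper asks how far the construction can go. If $J$ is unrestricted, the
only remaining constraint is that the codebook be invariant under permutations
of the coordinates. This constraint becomes more severe as the block length
grows, whereas the space-filling gain of vector quantization needs long
blocks. Which block length is best, and what loss remains there?

We treat Variant~I codes for a memoryless Gaussian source under squared error,
with nearest-neighbor encoding and either fixed- or variable-rate coding. Let
$L_n(R)$ be the least rate loss of a CPC with block length $n$ and rate $R$.
Our main result is that
\begin{equation}\label{eq:intro}
  L_n(R)\sim\frac{\ln n}{2n}+\nu\,ne^{-R}
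  \qquad\mbox{when $n\to\infty$ and $ne^{-R}\to0$.}
\end{equation}
The first term is paid by every vector quantizer. The second is the price of
symmetry. It is caused by pairs of source components that lie within a few
quantization errors of each other. Together with bounds that hold for every
$n$, (\ref{eq:intro}) determines the best block length and the least loss as
$R\to\infty$. We also show that, when $n$ and $R$ both grow, the advantage
over ECSQ vanishes exactly when $ne^{-R}\to\infty$. In the same limit there is
no advantage if $\ln J=o(n)$. This includes the choice $J=O(\log n)$ that keeps
encoding as cheap as sorting in~\cite{NVG}.

The closest earlier result is due to Varshney and Goyal~\cite{VG}, who studied
the coding of unordered data. For fixed $n$, they showed that ignoring order
saves $\ln n!$ nats in the high-rate limit, and that the corresponding Shannon
lower bound is loose at every finite rate. The second term of (\ref{eq:intro})
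quantifies an effect of this kind jointly in $n$ and $R$. It also accounts for
the smaller size of subcodes with repeated entries.
Goyal \emph{et al.}~\cite{GSW} showed that, for a uniform source, some short
permutation codes outperform asymptotically long ones. For quantizers without
symmetry, a redundancy of $(\ln n)/(2n)$ is
classical~\cite{Zador,Wyner,ZYW}, and we claim no novelty for that term.
The proofs use random coding, the dual form of the rate--distortion
function~\cite{Csiszar}, and change-of-measure estimates of the type
in~\cite{PPV,KV}.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:wall}
defines the constant $\nu$. Section~\ref{sec:short} proves (\ref{eq:intro}).
Section~\ref{sec:opt} optimizes the block length, and
Section~\ref{sec:scalar} makes the comparison with ECSQ\@. Two technical proofs
follow the conclusions in Section~\ref{sec:conclusions}.

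\section{Background}\label{sec:background}

\subsection{Concentric Permutation Codes}
For $y\in\R^n$, let $\orb(y)$ be the set of distinct rearrangements of $y$.
If the distinct entries of $y$ have multiplicities $n_1,\ldots,n_K$ (its
\emph{composition}), then $|\orb(y)|=n!/(n_1!\cdots n_K!)$.
A Variant~I CPC is a finite union $\mathcal{C}$ of $J$ such orbits. Their
\emph{initial codewords} are their representatives in the cone
$W_0=\{y: y_1\ge\cdots\ge y_n\}$.

The source vector $X$ has i.i.d.\ $\mathcal{N}(0,\sigma^2)$ components. It is
encoded by the nearest codeword $Y$, which is almost surely unique. Exchanging
two components that are out of order reduces the distance to $X$, so
$Y\in W(X)$, where
\[
  W(x)=\{y:\ (x_i-x_j)(y_i-y_j)\ge0\ \mbox{ for all } i,j\}.
\]

\subsection{Rate, Distortion and Loss}
The distortion is $D=n^{-1}E\|X-Y\|^2$. The rate constraint is
$|\mathcal{C}|\le e^{nR}$ for fixed-rate coding and $H(Y)\le nR$ for
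variable-rate coding. Define
\[
  L_n(R)=\inf\left[R-\tfrac12\ln(\sigma^2/D)\right],
\]
where the infimum is over the CPCs of block length $n$ that meet the
constraint. Our lower bounds assume only $H(Y)\le nR$, and our codes satisfy
$|\mathcal{C}|\le e^{nR}$. Every result therefore holds for both conventions.

The loss does not depend on $\sigma$. \emph{Throughout, we set}
\[
  \sigma=e^R,\qquad \lambda=n/\sigma=ne^{-R}.
\]
The rate--distortion bound is then $D\ge1$, and the loss of a code is
$\frac12\ln D$.

We write $f$ for the $\mathcal{N}(0,\sigma^2)$ density, and $\phi$ and $\Phi$
for the standard normal density and distribution function. Applied to vectors,
$f$ and $\phi$ denote product densities. Positive constants $c$ and $C$ may
change from line to line and never depend on $n$ or $R$. Limits are taken
along arbitrary sequences of pairs $(n,R)$ that satisfy the stated conditions.

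\subsection{An Auxiliary Codebook}
Let $B(x,r)$ be the closed ball with center $x$ and radius $r$. The volume
$V_m$ of the unit ball in $\R^m$ satisfies
\begin{equation}\label{eq:vol}
  c\,m^{-1/2}(2\pi e/m)^{m/2}\le V_m\le(2\pi e/m)^{m/2}.
\end{equation}
Surrounding each lattice point by a unit cube gives
\begin{equation}\label{eq:count}
  |\Z^n\cap B(0,s\sqrt n)|\le\left(\sqrt{2\pi e}\,(s+\tfrac12)\right)^n .
\end{equation}
The following codebook handles the rare source vectors that our random
constructions miss.

\begin{lem}\label{lem:aux}
For $\sigma\ge28$ and every $n$, there is a CPC $\cF$ with
$|\cF|\le\sigma^n/2$ such that, for every event $\mathcal{A}$,
\[
  E[\dist(X,\cF)^2;\mathcal{A}]\le C\,(n\Pr(\mathcal{A})+1).
\]
\end{lem}
\begin{IEEEproof}
Let $l^*$ be the largest integer with $2^{l^*}\le\sigma/28$. Let $\cF$ be the
union over $0\le l\le l^*$ of the sets
$(28\cdot4^l\,\Z^n)\cap B(0,2^l\sigma\sqrt n)$. By (\ref{eq:count}), the $l$th
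set has at most $(2^{-l}\sigma/4)^n$ points, so $|\cF|\le\sigma^n/2$.

Put $t=\|X\|/(\sigma\sqrt n)$. If $t\le2^{l^*}$, take the least $l\ge0$ with
$t\le2^l$ and round $X$ toward zero in the $l$th lattice. Otherwise
$\sigma<56t$, and we use the codeword $0$. In both cases the squared error is
at most $Cn(1+t^4)$. The claim follows from $t^4\le2+2(t^2-1)^2$ and
$E(t^2-1)^2=2/n$.
\end{IEEEproof}

\section{The Cost of a Wall}\label{sec:wall}
A CPC quantizes the sorted source vector inside $W_0$. Near the wall
$x_i=x_{i+1}$ of this cone, the distance $u=(x_i-x_{i+1})/\sqrt2$ to the wall
is almost uniformly distributed on a half-line. Meeting the rate--distortion
bound would require this distribution to be a mixture of unit-variance
Gaussians, which is impossible. We now measure the defect.

For a locally finite measure $w$ on $[0,\infty)$, let
$q_w(u)=\int\phi(u-v)\,w(dv)$. Put $\psi(t)=t-1-\ln t\ge0$, with
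$\psi(0)=\psi(\infty)=\infty$. Put $\ell(v)=\Phi(-v)$ for $v>0$ and
$\ell(0)=0$. Define
\begin{equation}\label{eq:kappa}
  \cK(w)=\int_0^\infty\psi(q_w(u))\,du+\int\ell\,dw,\qquad
  \kappa=\inf_w\cK(w),\qquad \nu=\frac{\kappa}{\sqrt{2\pi}}.
\end{equation}
The functional $\cK$ is convex. The measure $w$ describes how far initial
codewords lie from the wall, and $\int\ell\,dw$ charges for the Gaussian mass
that falls beyond it. Codewords on the wall are not charged, because a
repeated entry halves the size of an orbit.

Call $w$ \emph{admissible} if it dominates a positive multiple of Lebesgue
measure and there is an $A\ge1$ such that $w$ equals Lebesgue measure on
$(A,\infty)$ and
\begin{equation}\label{eq:balance}
  \tfrac12w(\{0\})+w((0,A])=A.
\end{equation}

\begin{prop}\label{prop:dual}
The constant $\kappa$ is positive and finite, and the following hold for every
$\theta>0$.
\begin{enumerate}
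\item[(a)] There is an integrable function $g$ on $[0,\infty)$, bounded above
and with bounded support, such that $\int g\ge\kappa-\theta$ and
\begin{equation}\label{eq:dual}
  \int_0^\infty e^{g(u)}\phi(u)\,du\le\tfrac12,\qquad
  \int_0^\infty e^{g(u)}\phi(u-v)\,du\le1\quad\mbox{for all } v>0.
\end{equation}
\item[(b)] There is an admissible $w$ with
$-\int_0^\infty\ln q_w(u)\,du\le\kappa+\theta$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:dual}.
\end{IEEEproof}

Part~(a) will give the lower bound in (\ref{eq:intro}), and part~(b) will give
the codes that match it.

\section{Performance with Short Blocks}\label{sec:short}

\subsection{Two Lower Bounds}
For vectors $x$ and $y$ of equal length, let
$\imath(x,y)=\ln[\phi(x-y)/f(x)]$. Since
$E\,\imath(X,Y)=nR-n(D-1)/2$, the rate constraint gives
\begin{equation}\label{eq:basic}
  \tfrac n2(D-1)\ge H(Y)-E\,\imath(X,Y).
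\end{equation}
The first lemma is a form of the classical bound that is uniform in the rate.
It does not use symmetry.

\begin{lem}\label{lem:fill}
Let $\sigma^2\ge2$ and $m\ge3$. If $X'\sim\mathcal{N}(0,\sigma^2I_m)$ and
$Y'\in\R^m$ is a function of $X'$ taking finitely many values, then
$H(Y')-E\,\imath(X',Y')\ge\frac12\ln m-C$.
\end{lem}
\begin{IEEEproof}
Fix $y$ and let $Z\sim\mathcal{N}(0,I_m)$. Completing the square shows that
$\imath(y+Z,y)$ is a constant minus
$\frac12(1-\sigma^{-2})\|Z-y/(\sigma^2-1)\|^2$. After a rotation, this squared
norm has an independent $\chi^2_{m-1}$ summand. Hence $\imath(y+Z,y)$ has a
density bounded by $\beta=C/\sqrt m$. A change of measure gives
\[
  \Pr(\imath(X',y)>t)=E\big[e^{-\imath(y+Z,y)};\ \imath(y+Z,y)>t\big]
  \le\beta e^{-t}.
\]
If $p=\Pr(Y'=y)>0$ and $t=\ln(\beta/p)$, then
$E[\imath(X',y)-t;\,Y'=y]\le E(\imath(X',y)-t)^+\le p$. Summing over $y$ gives
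$E\,\imath(X',Y')\le H(Y')+\ln\beta+1$.
\end{IEEEproof}

For a set $S$ of indices, define
\[
  \Delta_S=I(X_S;Y_S)-E\,\imath(X_S,Y_S).
\]
This is the mean relative entropy of the law of $X_S$ given $Y_S$ with respect
to $\mathcal{N}(Y_S,I)$. Thus $\Delta_S\ge0$, and by Jensen's inequality
\begin{equation}\label{eq:gibbs}
  \Delta_S\ge E\,F(X_S,Y_S)\quad\mbox{whenever}\quad
  \int e^{F(x,y)}\phi(x-y)\,dx\le1\ \mbox{ for all } y.
\end{equation}
Here $F$ may take the value $-\infty$. The second lemma uses the constraint
$Y\in W(X)$.

\begin{lem}\label{lem:order}
For every $\theta>0$ there is a $\lambda_\theta>0$ such that, for every CPC
and every index set $S$ of size $k\le\lambda_\theta\sigma$,
\[
  \Delta_S\ge(1-\theta)\,\nu\,k(k-1)/\sigma .
\]
\end{lem}
\begin{IEEEproof}
All indices in this proof belong to $S$. Put $\mu=k(k-1)/\sigma$ and
$T=\sqrt{\sigma/k}$. We may assume that $k\ge2$ and $\Delta_S\le\nu\mu$. We
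let $T\to\infty$, and all estimates are uniform in $k$ and in the code. Take
$g$ from Proposition~\ref{prop:dual}(a), and write
$g_{ij}=g(|X_i-X_j|/\sqrt2)$. For large $T$, we have $g_{ij}=0$ unless
$|X_i-X_j|\le T$.

\emph{Step 1: Large errors are rare.}
Call $i$ \emph{exceptional} if $|X_i-Y_i|>T$, and let $N$ be the number of
exceptional indices. Since $2\Phi(-T)\le2e^{-T^2/2}$, we may apply
(\ref{eq:gibbs}) to $F=NT^2/4-2ke^{-T^2/4}$. Using $k\le2T^2\mu$, we get
\begin{equation}\label{eq:exceptional}
  EN\le4T^{-2}\big(\nu\mu+2ke^{-T^2/4}\big)=o(\mu).
\end{equation}

\emph{Step 2: Pairs selected by the codeword.}
Let $M(y)$ be the set of pairs $\{i,j\}$ such that $|y_i-y_j|\le3T$ and every
other $y_l$ is more than $3T$ from both $y_i$ and $y_j$. These pairs are
disjoint. Let $F(x,y)=\sum_{M(y)}g(|x_i-x_j|/\sqrt2)$ if
$(x_i-x_j)(y_i-y_j)\ge0$ for every pair in $M(y)$, and let $F(x,y)=-\infty$
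otherwise. The integral in (\ref{eq:gibbs}) factors over the pairs. A pair
with $v=|y_i-y_j|/\sqrt2>0$ contributes $\int_0^\infty e^{g(u)}\phi(u-v)\,du$.
A pair with $y_i=y_j$ contributes $2\int_0^\infty e^{g(u)}\phi(u)\,du$. Both
are at most $1$ by (\ref{eq:dual}). Since $Y\in W(X)$,
\begin{equation}\label{eq:matched}
  \Delta_S\ge E\sum_{\{i,j\}\in M(Y)}g_{ij}.
\end{equation}

\emph{Step 3: Pairs selected by the source.}
Call $\{i,j\}$ \emph{isolated} if $|X_i-X_j|\le T$ and every other $X_l$ is
more than $8T$ from both $X_i$ and $X_j$. We claim that at most $2N$ isolated
pairs are missing from $M(Y)$. Isolated pairs are disjoint, so at most $N$ of
them contain an exceptional index. Any other isolated pair has
$|Y_i-Y_j|\le3T$. If it is missing, then some other $Y_l$ is within $4T$ of
$X_i$ or $X_j$, and this $l$ must be exceptional. A given $Y_l$ is within $4T$
of at most one isolated pair, which proves the claim. It follows that
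\[
  \sum_{M(Y)}g_{ij}\ \ge\ \sum_{\rm all\ pairs}g_{ij}
   \;-\;2\!\!\sum_{\rm not\ isolated}\!\!|g_{ij}|\;-\;2N\sup g^+ .
\]
The variable $|X_i-X_j|/\sqrt2$ has density $2f$ on $[0,\infty)$. So the first
sum on the right has mean $\mu(\int g+o(1))/\sqrt{2\pi}$. Given $X_i$ and
$X_j$, a third component lies within $8T$ of one of them with probability
$O(kT/\sigma)=O(1/T)$. So the second sum has mean $o(\mu)$. The lemma follows
from (\ref{eq:exceptional}) and (\ref{eq:matched}), since $\int g$ can be made
at least $(1-\theta/2)\kappa$.
\end{IEEEproof}

\subsection{A Distribution for the Initial Codewords}\label{sec:ensemble}
Fix an admissible $w$ with parameter $A$, and let constants depend on $w$. The
function $q=q_w$ is bounded above and away from zero on $[0,\infty)$, and
$\ln q$ is integrable there.

Let $\tilde w$ be the even measure on $\R$ that agrees with $w$ on
$[0,\infty)$. Let $\omega_z$ be the image of the measure $\sqrt2\,\tilde w$
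under the map $v\mapsto z+\sqrt2v$. Outside the \emph{window}
$[z-\sqrt2A,z+\sqrt2A]$, the measure $\omega_z$ is Lebesgue measure. By
(\ref{eq:balance}), it gives the window the same mass as Lebesgue measure does.

Given $y_1,\ldots,y_{i-1}$, call one of these entries \emph{free} if none of
the others is within $3A$ of it. The windows around free entries are disjoint.
Let $\Lambda_i$ equal $\omega_{y_j}$ on the window around each free $y_j$, and
let it equal Lebesgue measure elsewhere. Define
\[
  Q_0(dy)=\prod_{i=1}^nf(y_i)\,\Lambda_i(dy_i\mid y_1,\ldots,y_{i-1}),
\]
and let $Q$ be the average of $Q_0$ over all coordinate permutations. Each
window keeps its mass and $|f'|\le\sigma^{-2}$, so
$\int f\,d\Lambda_i\le1+Cn\sigma^{-2}$. Therefore
\begin{equation}\label{eq:mass}
  Q(\R^n)\le e^{C\lambda^2}.
\end{equation}

We need to know how much mass $Q$ places near a source vector $x$. Put
$\epsilon=\lambda+1/n$ and $T=\epsilon^{-1/10}$. \emph{Join} indices $i$ and
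$j$ if $|x_i-x_j|\le4T$. Call a connected component of the resulting graph a
\emph{single}, a \emph{couple} or a \emph{crowd} according as it has one, two,
or more elements. Let $P$ be the number of joined pairs, and let $P'$ be the
number of those that lie in crowds. Define
\[
  s=\frac{\|x\|^2}{\sigma^2}-n,\qquad
  G=-\!\!\sum_{{\rm couples}\ \{i,j\}}\!\!\ln q\Big(\frac{|x_i-x_j|}{\sqrt2}\Big),\qquad
  \cE=1+P'+\frac{s^2+P^2T^4}{n}+ne^{-T^2/10}.
\]
All of these are symmetric functions of $x$.

\begin{lem}\label{lem:ball}
There is a constant $C_0$ such that the following holds for all small
$\epsilon$. If $x$ has distinct components, $|s|\le n$, $PT^2\le n/16$ and
$|r^2-n|\le n/8$, then
\[
  \ln\big[\sigma^nQ(B(x,r)\cap W(x))\big]\ge
  \frac{r^2-n-s-\ln n}{2}-G-C_0\left(\cE+\frac{(r^2-n)^2}{n}\right).
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:ball}.
\end{IEEEproof}

\subsection{Asymptotic Loss}

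\begin{thm}\label{thm:short}
If $n\to\infty$ and $ne^{-R}\to0$, then
\[
  L_n(R)=(1+o(1))\left(\frac{\ln n}{2n}+\nu\,ne^{-R}\right).
\]
\end{thm}
\begin{IEEEproof}
\emph{Lower bound.}
The two lower bounds add if they are applied to different coordinates. Let
$S'$ be a set of $m=\lceil n/\ln n\rceil$ indices, and let $S$ be its
complement. Then
\[
  H(Y)=I(X_S;Y)+H(Y\mid X_S)\ge I(X_S;Y_S)+H(Y_{S'}\mid X_S).
\]
Given $X_S$, the vector $Y_{S'}$ is a function of $X_{S'}$, so
Lemma~\ref{lem:fill} applies conditionally. By (\ref{eq:basic}) and
Lemma~\ref{lem:order},
\[
  \tfrac n2(D-1)\ge\Delta_S+\tfrac12\ln m-C
  \ge(1-o(1))\left(\nu n\lambda+\tfrac12\ln n\right).
\]
This proves the lower bound, since $\ln(1+t)\sim t$ as $t\to0$.

\emph{Upper bound, Step 1: Moments.}
Take $w$ from Proposition~\ref{prop:dual}(b), and evaluate the quantities of
Section~\ref{sec:ensemble} at $x=X$. A source component falls within $4T$ of
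any given point with probability at most $p=4T/\sigma$. Hence
$EP^2\le n^2p+n^4p^2$. A joined pair in a crowd has a third index joined to
one of its members, so $EP'\le n^3p^2=o(n\lambda)$. Also $Es=0$ and $Es^2=2n$.
Thus
\begin{equation}\label{eq:EE}
  E\cE\le C\big(1+\lambda T^5+n\lambda^2T^6+ne^{-T^2/10}\big)=O(1)+o(n\lambda).
\end{equation}
Extending the sum that defines $G$ to all joined pairs changes it by $O(P')$.
By dominated convergence,
\begin{equation}\label{eq:EG}
  EG=-n(n-1)\int_0^{2\sqrt2T}f(u)\ln q(u)\,du+o(n\lambda)
  \le(\nu+\theta+o(1))\,n\lambda .
\end{equation}

\emph{Step 2: A radius for each source vector.}
Call $x$ \emph{regular} if it has distinct components and $\cE\le c_1n$. For
regular $x$, set
\[
  r(x)^2=n+s+\ln n+2\ln\ln n+2G+2C_1\cE .
\]
The constants are chosen as follows. Since $|G|\le CP$, we always have
$|s|+|G|\le C\sqrt{n\cE}$. If $c_1\le C_1^{-2}$, then regular vectors satisfy
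$(r^2-n)^2\le C_2n\cE$, where $C_2$ does not depend on $C_1$ or $c_1$. Take
$C_1=C_0(1+C_2)+3$. Then take $c_1\le C_1^{-2}$ so small that regular vectors
satisfy the hypotheses of Lemma~\ref{lem:ball}. Since $\cE\ge1$, that lemma
gives
\begin{equation}\label{eq:hit}
  \sigma^nQ\big(B(x,r(x))\cap W(x)\big)\ge16\ln n .
\end{equation}

\emph{Step 3: Random coding.}
Draw the initial codewords as a Poisson process on $W_0$ with intensity
$\sigma^nQ/16$. Each orbit meets $W_0$ once and $Q$ is permutation invariant,
so $\int_{W_0}|\orb(y)|\,Q(dy)=Q(\R^n)$. By (\ref{eq:mass}), the expected size
of the codebook is eventually at most $\sigma^n/8$.

Say that a regular $x$ is \emph{missed} if no codeword is within $r(x)$ of it.
Applying (\ref{eq:hit}) to the sorted version of $x$ shows that this has
probability at most $1/n$. By two applications of Markov's inequality, some
realization has size at most $\sigma^n/2$ and misses a set of source
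probability at most $4/n$. Its union with $\cF$ is a CPC with at most $e^{nR}$
codewords.

Use $\cF$ when $X$ is missed or irregular. The latter event has probability at
most $E\cE/(c_1n)$, and on it $|s|+|G|\le C\cE$ almost surely. By
Lemma~\ref{lem:aux},
\[
  nD\le E[r(X)^2;\ X\mbox{ regular}]+C\,E\cE
  \le n+\ln n+2\ln\ln n+2EG+C\,E\cE .
\]
Now use (\ref{eq:EE}), (\ref{eq:EG}) and $\ln D\le D-1$, and let $\theta\to0$.
\end{IEEEproof}

Under $Q_0$, only a free entry can be repeated, and it is not free afterward.
So, apart from $\cF$, these codes use only compositions whose parts are $1$
and $2$.

\section{Optimization of Block Length}\label{sec:opt}
To optimize over $n$, we must also control the block lengths that
Theorem~\ref{thm:short} does not cover.

\begin{thm}\label{thm:all}
There are absolute constants $c,C,R_0>0$ such that, for all $R\ge R_0$ and all
$n\ge1$,
\[
  c\left(\frac{\ln(2n)}{n}+\min\{1,ne^{-R}\}\right)\le L_n(R)\le
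  C\left(\frac{\ln(2n)}{n}+\min\{1,ne^{-R}\}\right).
\]
\end{thm}
\begin{IEEEproof}
By Theorem~\ref{thm:short}, the upper bound holds when $\lambda+1/n$ is below
some positive constant. Otherwise the expression in parentheses is bounded
away from zero, and $\cF$ alone achieves $D\le C$.

For the lower bound, apply Lemma~\ref{lem:fill} to $t$ independent uses of the
code, where $t$ is a large absolute constant. With (\ref{eq:basic}), this gives
\[
  D-1\ge\frac{\ln(tn)-C}{tn}\ge\frac{\ln(2n)}{tn},
\]
which also settles the case $n=1$. For $n\ge2$ and large $R$, put
$k=\min\{n,\lfloor\lambda_{1/2}\,\sigma\rfloor\}\ge2$. Partition the indices
into $\lfloor n/k\rfloor$ sets of size $k$ and a remainder. The source
components are independent, so $H(Y)=I(X;Y)\ge\sum_SI(X_S;Y_S)$. By
(\ref{eq:basic}) and Lemma~\ref{lem:order},
\[
  \frac n2(D-1)\ge\sum_S\Delta_S\ge\frac{n}{2k}\cdot\frac{\nu k(k-1)}{2\sigma}
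  \ge c\,n\min\{1,\lambda\}.
\]
Both lower bounds on $D-1$ are bounded, so they carry over to $\frac12\ln D$
with a smaller constant.
\end{IEEEproof}

We can now answer the question in the introduction.

\begin{thm}\label{thm:best}
For all large $R$, the loss $L_n(R)$ attains its minimum over $n$. As
$R\to\infty$, every choice of minimizer $n^*(R)$ satisfies
\[
  n^*(R)\sim\frac12\sqrt{\frac{Re^R}{\nu}},\qquad
  L_{n^*(R)}(R)\sim\sqrt{\nu Re^{-R}} .
\]
\end{thm}
\begin{IEEEproof}
Let $n_R=\lceil\frac12\sqrt{Re^R/\nu}\,\rceil$. Theorem~\ref{thm:short} gives
$L_{n_R}(R)\sim\sqrt{\nu Re^{-R}}$. By Theorem~\ref{thm:all}, for large $R$
any $n$ with $L_n(R)\le L_{n_R}(R)$ satisfies
$c\sqrt{e^R/R}\le n\le C\sqrt{Re^R}$. This range is finite, so a minimizer
exists. Throughout the range, Theorem~\ref{thm:short} applies and
$\ln n\sim R/2$. Hence
\[
  L_n(R)=(1+o(1))\sqrt{\nu Re^{-R}}\cdot
  \frac12\left(\frac{n_R}{n}+\frac{n}{n_R}\right),
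\]
and both claims follow.
\end{IEEEproof}

At the best block length, $\ln n!\sim nR/2$. So specifying a permutation takes
about half of the rate, and the other half is left for specifying an initial
codeword.

\section{Comparison with Scalar Quantization}\label{sec:scalar}

\subsection{Long Blocks}
When $n$ and $R$ both grow, Theorem~\ref{thm:all} shows that the loss vanishes
exactly when $\lambda\to0$. The same parameter determines when the entire
space-filling gain is lost.

\begin{thm}\label{thm:long}
Let $n\to\infty$ and $R\to\infty$. If $ne^{-R}\to\infty$, then
$L_n(R)\to\gamma$. If $ne^{-R}$ stays bounded, then $\limsup L_n(R)<\gamma$.
\end{thm}
\begin{IEEEproof}
Write $d=\pi e/6=e^{2\gamma}$.

\emph{Upper bounds.}
Fix $\theta\in(0,1/20]$ and $\eta\in[0,1/20]$, and suppose that
$\eta\lambda\le1/4$ along the sequence. Put
$b=(1+\theta)^22^{-\eta/10}\sqrt{2\pi e}\in[4,5]$ and
$k=\lfloor\eta n/5\rfloor$. Keep each orbit of
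$b\Z^n\cap B(0,(1+\theta)\sigma\sqrt n)$ independently with probability
$2^{-k/2}$. By (\ref{eq:count}), the expected size of this codebook is
$o(\sigma^n)$.

As $\sigma\to\infty$, the variable $X_1$ becomes uniform modulo $b$. So
rounding to $b\Z$ has mean squared error $b^2/12+o(1)$. Let $M$ be the number
of rounding thresholds that have a source component within $\eta$ of them. The
probability $p_t$ that $X_1$ is within $\eta$ of threshold $t$ satisfies
$np_t\le\eta\lambda\le1/4$, and $\sum_tp_t\to2\eta/b$. Hence
$EM\ge\sum_tnp_t(1-np_t)\ge(0.3\eta-o(1))n$. Changing one component changes
$M$ by at most one, so $M$ has variance at most $n$. Thus $M\ge k$ with
probability tending to one.

When $M\ge k$, choose $k$ such thresholds and one nearby component for each.
Round each chosen component to either side of its threshold, and round the
other components as usual. The $2^k$ resulting vectors lie in different
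orbits, because the number of entries above a chosen threshold reveals the
choice made there. Each has squared error at most $2b\eta k\le2\eta^2n$ above
that of usual rounding. With probability tending to one, all of them lie in
the ball and at least one of their orbits is kept. Select a realization by
Markov's inequality, adjoin $\cF$ for the remaining source vectors, and let
$\theta\to0$. We obtain
\[
  \limsup e^{2L_n(R)}\le2^{-\eta/5}d+2\eta^2 .
\]
The choice $\eta=0$ is always allowed, and it gives $\limsup L_n(R)\le\gamma$.
If $\lambda$ is bounded, a small $\eta>0$ is allowed, and it makes the right
side smaller than $d$.

\emph{Lower bound.}
Suppose that $\lambda\to\infty$, and consider codes with $D\le2$. Fix
$\eta\in(0,1)$ and divide $\R$ into bins of length $\eta$. Let $Y'$ be $Y$
rounded to $\eta\Z^n$. Choose an index $i$ uniformly at random, let $U$ be
uniform on the bin containing $X_i$, and let $V=Y'_i$. Given $X$, the density
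$\hat f$ of $U$ is the histogram of $X$, and the law $(p_y)$ of $V$ is the
empirical distribution of $Y'$. Also $E(U-V)^2\le(\sqrt D+2\eta)^2$. With
$\phi_d$ the $\mathcal{N}(0,d)$ density, we bound from both sides the mean of
\[
  Z=\ln\frac{\hat f(U)}{p_V\,\phi_d(U-V)} .
\]

By symmetry, $Y$ is uniform on its orbit given that orbit. So
$nR\ge H(Y)\ge E\ln|\orb(Y)|\ge E\ln|\orb(Y')|$. The inequalities
$(m/e)^m\le m!\le em(m/e)^m$ and $1+\ln m\le2\sqrt m$ give
\[
  n^{-1}\ln|\orb(Y')|\ge-\sum_yp_y\ln p_y-2n^{-1/2}\sum_y\sqrt{p_y}.
\]
The Cauchy--Schwarz inequality with weights $1+y^2/\sigma^2$, together with
$EV^2\le C\sigma^2$, gives $E\sum_y\sqrt{p_y}\le C\sqrt{\sigma/\eta}$. Since
$\lambda\to\infty$, we conclude that $-E\ln p_V\le R+o(1)$.

Let $\rho$ be the source probability of the bin containing $X_i$. Given $X_i$,
the variable $n\eta\hat f(U)-1$ is binomial with parameters $n-1$ and $\rho$.
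Jensen's inequality and $\ln(1+t)\le\sqrt t$ give
\[
  E\ln\hat f(U)\le E\ln(\rho/\eta)+E(n\rho)^{-1/2}
  \le-R-\tfrac12\ln(2\pi e)+o(1).
\]
Here the first term is at most $E\ln f(X_i)$ by nonnegativity of relative
entropy, and the second is $O((\eta\lambda)^{-1/2})$ by the same
Cauchy--Schwarz estimate. Therefore
\begin{equation}\label{eq:Zupper}
  EZ\le\gamma-\frac12+\frac{(\sqrt D+2\eta)^2}{2d}+o(1).
\end{equation}

For the other direction, note that $X_i/\sigma$ and $X_i-V$ are bounded in
probability. Hence $\rho/(\eta f(V))\to1$ and $n\rho\to\infty$ in probability.
By Chebyshev's inequality, the event
$\mathcal{G}=\{|\ln(\hat f(U)/f(V))|\le\eta\}$ has probability $1-\beta$ with
$\beta\to0$. Given $X$, the joint density of $(U,V)$ at $(u,y)$ is at most
$\hat f(u)$. So $Ee^{-Z}\le1$, and Jensen's inequality gives
$E[Z;\mathcal{G}^c]\ge\beta\ln\beta$.

Now condition on $X$. Let $p'_y$ be the probability of
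$\mathcal{G}\cap\{V=y\}$, and put $t=p'_y/(e^\eta f(y))$. Restricted to this
event, the law of $U$ has density at most $e^\eta f(y)$. So the conditional
mean of $(U-y)^2$ is at least $t^2/12$. On the same event,
$\hat f(U)\ge e^{-2\eta}p'_y/t$. The contribution of this event to the
conditional mean of $Z$ is thus at least
\[
  p'_y\left[\ln\frac{p'_y}{p_y}-2\eta-\ln t+\frac12\ln(2\pi d)+\frac{t^2}{24d}\right]
  \ge p'_y(\gamma-2\eta)-(p_y-p'_y),
\]
where we minimized over $t$ and used $p'\ln(p'/p)\ge p'-p$. Summing and
averaging gives $EZ\ge\gamma-2\eta-o(1)$. Comparing with (\ref{eq:Zupper}) and
letting $\eta\to0$ gives $\liminf D\ge d$.
\end{IEEEproof}

\subsection{The Number of Initial Codewords}
The encoder of~\cite{NVG} compares the sorted source vector with each initial
codeword. The next result shows that, at high rate, it cannot obtain a fixed
gain over ECSQ in subexponential time.

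\begin{prop}\label{prop:J}
Let $n\to\infty$ and $R\to\infty$. For any sequence of CPCs of rate at most
$R$ with $\ln J=o(n)$, the loss is at least $\gamma-o(1)$.
\end{prop}
\begin{IEEEproof}
If not, then by Theorem~\ref{thm:long} there is a subsequence on which $D\le2$
and $\lambda\le\Lambda$ for some constant $\Lambda\ge1$. Put
$k=\lceil8\pi e^3\Lambda^2\rceil$ and $m=\lfloor n/k\rfloor$. The sorted
source vector $\xi$ is approximated by one of $J$ initial codewords with total
mean squared error $nD$. So for some $j\le k$, the subvector
$\zeta=(\xi_j,\xi_{j+k},\ldots,\xi_{j+(m-1)k})$ has total mean squared error
at most $2n/k\le4m$.

The density of $\zeta$ at $z$ is $f(z)\,n!/(n-m)!$ times a multinomial
probability with $n-m$ trials, in which $m-1$ of the counts equal $k-1$. A
multinomial probability is largest when the cell probabilities are
proportional to the counts. Stirling's bounds then show that it is at most
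$e\sqrt n\,k^{-(m-1)/2}$. So the density of $\zeta$ is at most
$e\sqrt{nk}\,(\Lambda/\sqrt k)^m$. Writing $h$ for differential entropy, the
Shannon lower bound gives
\[
  \ln J\ge h(\zeta)-\frac m2\ln(8\pi e)\ge m-\ln\big(e\sqrt{nk}\big).
\]
This contradicts $\ln J=o(n)$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
For a Gaussian source at high rate, Variant~I CPCs can approach the
rate--distortion bound. The least loss is asymptotic to $\sqrt{\nu Re^{-R}}$,
and it is attained at a block length of order $\sqrt{Re^R}$. Blocks much longer
than $e^R$ have asymptotically the loss of ECSQ, however many initial codewords
are used.

These results describe limits of the construction and do not give practical
designs, since the codes are random and $J$ is very large. The constant $\nu$
is defined by (\ref{eq:kappa}); we have no closed form for it and have not
evaluated it numerically. When $ne^{-R}$ has a positive finite limit, we have
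shown only that the high-rate loss stays away from both $0$ and $\gamma$. Our
lower bounds also apply to Variant~II codebooks, which are permutation
invariant, but we have not determined the sharp constant for them.

\appendices
\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}
Let $w_0$ be Lebesgue measure on $[0,\infty)$. Then $q_{w_0}=\Phi$, so
$\kappa\le\cK(w_0)<\infty$. For $A\ge1$, define the truncated problem
\[
  \cK_A(w)=\int_0^A\psi(q_w)\,du+\int\ell\,dw,\qquad\kappa_A=\inf_w\cK_A(w).
\]
The values $\kappa_A$ are nondecreasing in $A$ and at most $\kappa$.

\emph{Step 1: The truncated problem has a minimizer.}
Suppose that $\cK_A(w)\le\cK(w_0)$. Since $t\le2\psi(t)+2$, the integral of
$q_w$ over any unit interval $I\subset[0,A]$ is bounded by an absolute
constant. With $b(v)=\int_{A-1}^A\phi(u-v)\,du$, it follows that
\begin{equation}\label{eq:local}
  w(I)\le C\quad\mbox{for all such $I$},\qquad\int b\,dw\le C.
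\end{equation}
So a minimizing sequence has a subsequence that converges vaguely to some
$w_A$. For $u<A$, the ratio $\phi(u-v)/b(v)$ tends to zero as $v\to\infty$.
Hence $q_w(u)$ converges to $q_{w_A}(u)$ along the subsequence. By Fatou's
lemma and the lower semicontinuity of $\ell$, the measure $w_A$ is a minimizer.

If $\kappa_1$ were zero, its minimizer would be concentrated at $0$ and would
have $q_w=1$ almost everywhere on $[0,1]$. This is impossible, so
$\kappa\ge\kappa_1>0$.

\emph{Step 2: Optimality conditions.}
The function $q=q_{w_A}$ is integrable on $[0,A)$. It is bounded away from zero
there because $w_A\ne0$. Put $g=-\ln q$ on $[0,A)$ and $g=0$ elsewhere. Then
$g$ is integrable and bounded above. The right derivative of
$\cK_A(w_A+t\delta_v)$ at $t=0$ is nonnegative, so
\[
  \int_0^A\left(1-\frac1{q(u)}\right)\phi(u-v)\,du+\ell(v)\ge0 .
\]
Equivalently, $\int_0^\infty e^{g(u)}\phi(u-v)\,du\le\Phi(v)+\ell(v)$, which
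is (\ref{eq:dual}). The derivative of $\cK_A(tw_A)$ at $t=1$ is zero, so
$\int_0^A(q-1)\,du+\int\ell\,dw_A=0$. Hence $\int g=\kappa_A$. Part~(a) will
follow once we show that $\kappa_A\to\kappa$.

\emph{Step 3: Joining the minimizer to Lebesgue measure.}
Fix $\delta\in(0,1)$ and let $A\to\infty$. Put $w=(1-\delta)w_A+\delta w_0$.
By convexity, $\cK_A(w)\le\kappa_A+\delta\cK(w_0)$, and (\ref{eq:local})
holds. Let $\chi(v)=(1-2v/A)^+$, and define
\[
  w'=\chi w+(1-\chi)w_0,\qquad\bar q=\chi q_w+(1-\chi)\Phi ,
\]
where $\chi q_w$ is taken to be zero wherever $\chi$ is. Then
\[
  q_{w'}(u)-\bar q(u)=\int(\chi(v)-\chi(u))\,\phi(u-v)\,(w-w_0)(dv).
\]
For $u\ge A/2$, only $v\le A/2$ contributes, and (\ref{eq:local}) bounds the
absolute value by $CA^{-1}e^{-(u-A/2)^2/4}$. For $u<A/2$, the range $v\le A$
contributes $O(1/A)$. So does the range $v>A$, because there
$\phi(u-v)\le Ce^{-A^2/8}b(v)$. Thus $q_{w'}-\bar q$ has $L^2$ norm
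$O(A^{-1/2})$.

Both $q_{w'}$ and $\bar q$ are at least $\delta/2$, and $\sqrt\psi$ is
Lipschitz on $[\delta/2,\infty)$. Minkowski's inequality and then convexity of
$\psi$ give
\[
  \int_0^\infty\psi(q_{w'})\le\int_0^\infty\psi(\bar q)+o(1)
  \le\int_0^A\psi(q_w)+\int_0^\infty(1-\chi)\psi(\Phi)+o(1).
\]
The last integral tends to zero, and similarly
$\int\ell\,dw'\le\int\ell\,dw+o(1)$. Hence
\[
  \kappa\le\cK(w')\le\kappa_A+\delta\cK(w_0)+o(1).
\]
Since $\delta$ is arbitrary, $\kappa_A\to\kappa$, which proves (a). We can
also fix $\delta$ and $A$ so that $\cK(w')\le\kappa+\theta/2$.

\emph{Step 4: Balancing the mass.}
The measure $w'$ dominates $\delta w_0$ and equals $w_0$ beyond $A$. Let
$a=\frac12w'(\{0\})+w'((0,A])-A$. Subtract from $w'$ the density $a/A'$ on
$[A',2A']$, where $A'$ is large, and call the result $w''$. This measure is
admissible with parameter $2A'$ and still dominates $\delta w_0$. The change
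in $q$ has $L^2$ norm at most $|a|/\sqrt{A'}$. As in Step~3,
$\cK(w'')\le\kappa+\theta$ for large $A'$.

Finally, $\int_0^\infty(q_w-1)\,du+\int\ell\,dw$ vanishes for $w=w_0$. For
admissible $w$ it therefore equals $\int(\Phi+\ell)\,d(w-w_0)$, which is zero
by (\ref{eq:balance}). So $\cK(w'')=-\int_0^\infty\ln q_{w''}\,du$, which
proves (b).

\section{Proof of Lemma~\ref{lem:ball}}\label{app:ball}
The hypotheses and the lower bound are symmetric in $x$, so it suffices to
treat $Q_0$. We count only those $y$ with $|y_i-x_i|\le T$ for all $i$. Entries
of such a $y$ that belong to different components are more than $2T>3A$ apart,
and they are ordered as in $x$. Hence, on this cube, $Q_0$ dominates $f(y)$
times a product of measures over the components:
\begin{itemize}
\item A single has Lebesgue measure.
\item A couple $i<j$ has the measure $dy_i\,\omega_{y_i}(dy_j)$. This is
$dt\,\tilde w(dv)$ in the coordinates $t=(y_i+y_j)/\sqrt2$ and
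$v=\pm(y_i-y_j)/\sqrt2$.
\item Each index in a crowd has a fixed positive multiple of Lebesgue measure.
\end{itemize}
Since $\|x\|\le\sigma\sqrt{2n}$ and $r^2\le2n$, every $y\in B(x,r)$ satisfies
\begin{equation}\label{eq:fy}
  \sigma^nf(y)\ge\sigma^nf(x)\,e^{-C\lambda}\ge c\,(2\pi)^{-n/2}e^{-(n+s)/2}.
\end{equation}

\emph{Step 1: A ball intersected with a cube.}
We claim that, for large $m$ and $T$, any centered ball in $\R^m$ of squared
radius at most $2m$ has at least the fraction
$\alpha=\frac12(1-2e^{-T^2/8})^m$ of its volume in $[-T,T]^m$.

Let $Z\sim\mathcal{N}(0,4I_m)$. It lies in the cube with probability at least
$2\alpha$. Given this event, its components are i.i.d., with second moment at
least $3$ and bounded fourth moment. By Chebyshev's inequality,
$\Pr(Z\in[-T,T]^m,\ \|Z\|^2\ge2m)\ge\alpha$. The fraction of a centered sphere
that lies in the cube is a nonincreasing function of the radius. So this
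fraction is at least $\alpha$ for all squared radii up to $2m$, which proves
the claim.

\emph{Step 2: Integrating over the singles.}
Let $m$ be the number of singles, and put $k=n-m\le2P$. Fix the part
$z\in\R^k$ of $y-x$ that belongs to couples and crowds. Then
$\|z\|^2\le kT^2\le n/8$ and $m\ge7n/8$. The singles may range over a ball of
squared radius $r^2-\|z\|^2=m+a$, where
\[
  |a|\le|r^2-n|+2PT^2\le n/4\le m/2 .
\]
By (\ref{eq:vol}) and the inequality $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, this
ball has volume at least
\[
  c\,n^{-1/2}(2\pi)^{m/2}e^{(m+a)/2-a^2/(2m)}
  =c\,n^{-1/2}(2\pi)^{n/2}e^{r^2/2-a^2/(2m)}\,\phi(z).
\]
Combining this with Step~1 and (\ref{eq:fy}), the integral of $\sigma^nf(y)$
over the singles is at least
\begin{equation}\label{eq:singles}
  \phi(z)\,\exp\left[\frac{r^2-n-s-\ln n}{2}
  -C\left(\cE+\frac{(r^2-n)^2}{n}\right)\right].
\end{equation}

\emph{Step 3: Integrating over couples and crowds.}
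The remaining integral of $\phi(z)$ factors over the components. For a couple,
put $u=|x_i-x_j|/\sqrt2$ and $t_0=(x_i+x_j)/\sqrt2$. Choose the sign of $v$ so
that the order constraint is $v\ge0$. The region $|t-t_0|\le T/2$,
$|v-u|\le T/2$ lies in the cube. Over its part with $v\ge0$, the integral of
$\phi(t-t_0)\phi(v-u)\,dt\,w(dv)$ is at least $q(u)(1-Ce^{-T^2/10})$. Here we
used that $q$ is bounded away from zero and that $w$ is uniformly bounded on
unit intervals. So the couples together contribute at least
$\exp(-G-Cne^{-T^2/10})$.

For each index in a crowd, restrict $y_i$ to
$[\lfloor x_i\rfloor,\lfloor x_i\rfloor+1)$. If $N$ indices share one such
interval, their correctly ordered configurations have volume
$1/N!\ge e^{-N(N-1)/2}$. All pairs among these indices are joined, so the
product of these volumes is at least $e^{-P'}$. At most $2P'$ indices lie in
crowds, and $\phi(y_i-x_i)\ge\phi(1)$ for each. So the crowds contribute at
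least $e^{-CP'}$. Combining both contributions with (\ref{eq:singles}) proves
the lemma.

\end{document}
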